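# Minimax rates and simultaneous inference in partially linear single-index models for longitudinal data with stationary covariates and arbitrarily correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much repeated visits help in a longitudinal partially linear single-index model when the errors are independent of the covariates and have bounded variances, but their within-subject dependence is unrestricted. Suppose that $n$ subjects have about $N$ well-spread visits each. Let $\omega$ be the mean-square modulus of continuity of the covariate process, and put $B_N=\int_{1/N}^1\omega(t)t^{-3/2}dt$. The minimax rate is $1/(\sqrt nB_N)$ for the coefficients. For the centered link function of smoothness $s$, it is $\{\log(nN)/(nN)\}^{s/(2s+1)}+1/(\sqrt nB_N)$ in the uniform norm. The lower bounds hold for bounded covariates with a bounded index density. The upper bounds also require stationary, nondifferentiable covariates without spectral peaks, moment and nondegeneracy conditions, $s>2$, a root-$n$ pilot for the index, and a polynomial bound on $N$ that depends on $s$. Under these conditions, as $N\to\infty$, the root-$n$ rate for the coefficients can be improved if and only if $B_N\to\infty$. Covariates of Brownian roughness give the rate $1/(\sqrt n\log N)$. We also construct honest simultaneous confidence bands whose width has the optimal order.

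**Keywords and phrases:** Dense longitudinal data, minimax rate, partially linear single-index model, simultaneous confidence band, working correlation.

## 1. Introduction

Methods for longitudinal regression are valued largely because they remain valid when the within-subject correlation is misspecified. We study the limits of such methods in the model

$$Y(t)=\mathbf X(t)^T\beta+\phi\big(\mathbf Z(t)^T\theta\big)+\varepsilon(t),\qquad t\in[0,1].\tag{1.1}$$

Here $\beta\in\mathbb R^p$, the unit vector $\theta\in\mathbb R^q$ and the link function $\phi$ are unknown.

Cai, Jin and Wang (2020) proved that a local linear estimator of $\phi$ is oracally efficient and derived a simultaneous confidence band (SCB). Their errors are independent of the covariates and may have any within-subject covariance, but the number of visits is bounded. They asked what can be done for dense data, and how efficiency can be gained while limiting the risk of severely misspecifying the correlation. For boundedly many visits, efficiency has been studied by Lin and Carroll (2000), Wang, Carroll and Lin (2005) and Cai and Wang (2019).

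For a growing number $N$ of visits, the familiar conclusion is that the accuracy of a curve estimator improves until it reaches $n^{-1/2}$ and then stops. This is minimax optimal when the regressor is time itself (Cai and Yuan, 2011); see also Kim and Zhao (2013), Zhang and Wang (2016) and, for cluster sampling, Shimizu (2024). In model (1.1), Chen et al. (2015) obtained the rate $n^{-1/2}$ for the link under dense sampling with random intercepts. They obtained $(nN)^{-1/2}$ for the coefficients under conditions that they verified for independent covariates and errors.

Two other lines of work show that the covariates matter. With independent covariates, dependent errors affect the minimax rate only through the overall level of the regression function (Efromovich, 1999; Yang, 2001). For a linear regression between Gaussian fields of Matérn type, Datta and Stein (2025) showed that differencing recovers the slope from one realization if the smoothness of the regressor exceeds that of the error by less than half the dimension. Their condition suggests the critical exponent $1/2$ found below. To our knowledge, minimax rates have not been known when the covariates are serially dependent and the error dependence is unrestricted.

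We find these rates. The effective number of visits per subject is $B_N^2$, where $B_N$ is the integral that appears in the Bernstein–Szász criterion for absolute convergence of Fourier series (Zygmund, 1959, Chapter VI). Under the assumptions of Section 2, this gives the following rates.

| Covariate increments $\omega(t)$ | Minimax rate for $\beta$ and $\theta$ |
|---|---|
| order $1$ (visit-level variation) | $(nN)^{-1/2}$ |
| $t^H$, $0<H<1/2$ | $(nN^{1-2H})^{-1/2}$ |
| $t^{1/2}$ | $(\sqrt n\log N)^{-1}$ |
| $t^H$, $1/2<H<1$ | $n^{-1/2}$ |

For the link function up to an additive constant, one adds the nonparametric rate for $nN$ independent observations. Thus, for rough covariates, the root-$n$ barrier concerns only the level of the link. It does not concern its shape, which is what a test of linearity or monotonicity examines. One procedure attains all these rates, without knowing $\omega$ and without estimating the error covariance. The working independence estimator can miss them by a power of $n$.

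The procedure borrows several known ideas: regression by frequency bands (Hannan, 1963), piecewise linear multiwavelets (Alpert, 1993), minimax linear weights (Donoho, 1994), debiasing by a convex program (Javanmard and Montanari, 2014), and medians of means (Nemirovsky and Yudin, 1983). The main new ingredient is Proposition 3.2. It shows that an arbitrary error vector cannot disturb all time scales of the covariates at once.

Section 2 states the main results, and Section 3 analyzes the estimation error. Section 4 specifies the estimators and bands. Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Asymptotic theory

Subject $i$ is observed at times $t_{i1}<\dots<t_{iN_i}$ in $[0,1]$, and

$$Y_{ij}=\mu(\mathbf W_{ij})+\varepsilon_{ij},\qquad \mu(\mathbf w)=\mathbf x^T\beta+\phi(\mathbf z^T\theta).\tag{2.1}$$

Here $\mathbf w=(\mathbf x,\mathbf z)$ and $\mathbf W_{ij}=\mathbf W_i(t_{ij})$, where the $\mathbf W_i(\cdot)$ are independent copies of a bounded process $\mathbf W=(\mathbf X,\mathbf Z)$. We write $\mathbf Y_i$, $\boldsymbol\varepsilon_i$ and $g(\mathbf W_i)$ for the vectors of length $N_i$ belonging to subject $i$. The Euclidean or Frobenius norm is $|\cdot|$. The number $N=N_n\ge2$ is the common order of the $N_i$.

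Fix an interval $[a_0,b_0]$. The centered link $\phi^\circ$ is $\phi$ minus its average over $[a_0,b_0]$. Let $\mathcal H(s,L)$ be the Hölder ball on $\mathbb R$ of order $s$ and radius $L$. Define

$$\omega(t)^2=\sup_{|t'-t''|\le t}\mathrm E|\mathbf W(t')-\mathbf W(t'')|^2,\qquad B_N=\int_{1/N}^1\frac{\omega(t)}{t^{3/2}}\,dt,$$

$$h=\Big\{\frac{\log(nN)}{nN}\Big\}^{1/(2s+1)},\qquad r_n=h^s+\frac1{\sqrt nB_N}.$$

We assume throughout that $\omega(1)>0$, and we fix constants $C_0\ge1$ and $\sigma>0$.

The estimator separates each subject's data by time scale. Let $J$ be the largest nonnegative integer with $2^{-J}\ge3C_0/N$, or $0$ if there is none. Level $l$ is the partition of $[0,1]$ into $2^l$ equal intervals. We use the following orthogonal projections of $\mathbb R^{N_i}$.

- $R_{il}$ subtracts the mean within each interval of level $l$.
- $\Pi_{i0}$ projects onto constants, and $\Pi_{i,J+1}$ is the identity.
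- For $1\le l\le J$, $\Pi_{il}$ projects onto the vectors that are affine in time on each interval of level $l$.
- $P_{il}=\Pi_{i,l+1}-\Pi_{il}$ for $0\le l\le J$.

Given preliminary estimates $\tilde\theta,\tilde\phi$ and an estimated index range $[\hat a,\hat b]$, let $\mathcal G$ be the space, modulo constants, of functions

$$\delta(\mathbf w)=\mathbf x^T\gamma+\tilde\phi'(\mathbf z^T\tilde\theta)\,\mathbf z^T\eta+g(\mathbf z^T\tilde\theta),\qquad\eta\perp\tilde\theta.\tag{2.2}$$

Here $g$ is a spline of degree $\lceil s\rceil$ on $K$ equal subintervals of $[\hat a,\hat b]$, with its end pieces continued as polynomials. On a set $\mathcal A$ of subjects, compute

$$\hat\mu=\arg\min_{\delta\in\mathcal G}\sum_{i\in\mathcal A}\sum_{l=0}^J2^l\big|P_{il}\{\mathbf Y_i-\delta(\mathbf W_i)\}\big|^2,\tag{2.3}$$

$$\langle f,\delta\rangle_{l,\mathcal A}=\frac{2^l}{N|\mathcal A|}\sum_{i\in\mathcal A}f(\mathbf W_i)^TP_{il}\delta(\mathbf W_i),\qquad\hat e_l(f)^2=\frac{2^l}{N|\mathcal A|}\sum_{i\in\mathcal A}|R_{il}f(\mathbf W_i)|^2.$$

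For a linear functional $\Psi$ on $\mathcal G$, let $f_0,\dots,f_J\in\mathcal G$ solve the convex program

$$\hat d(\Psi)=\min\Big\{\max_l\hat e_l(f_l):\ \sum_l\langle f_l,\delta\rangle_{l,\mathcal A}=\Psi(\delta)\text{ for all }\delta\in\mathcal G\Big\}.\tag{2.4}$$

On a disjoint set $\mathcal B$ of subjects, form the scores

$$T_i(\Psi)=\Psi(\hat\mu)+\mathbf a_i^T\{\mathbf Y_i-\hat\mu(\mathbf W_i)\},\qquad\mathbf a_i=\sum_{l=0}^J\frac{2^l}NP_{il}f_l(\mathbf W_i).\tag{2.5}$$

The estimators $\hat\beta$, $\hat\theta$ and $\hat\phi^\circ$ are built from means and medians of these scores, as specified in Section 4. Our assumptions are as follows.

(A1) *The visit schedules are independent and identically distributed, and $N_i\ge2$. Consecutive visits are at least $1/(C_0N)$ apart, and every subinterval of $[0,1]$ of length $C_0/N$ contains a visit. The pairs formed by the $i$th schedule and $\boldsymbol\varepsilon_i$ are independent across subjects and independent of the covariate processes. Given the schedule, each $\varepsilon_{ij}$ has mean zero and variance at most $\sigma^2$.*

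(A2) *The process $\mathbf W$ is the restriction of a strictly stationary process on $\mathbb R$. For each Lipschitz function $g$ and all $t>0$,*
$$v_g(t):=\mathrm E\{g(\mathbf W(t))-g(\mathbf W(0))\}^2=\nu_g+\int_0^\infty(1-\cos\lambda t)S_g(\lambda)\,d\lambda,$$
*where $\nu_g\ge0$, and $S_g\ge0$ has a nonincreasing majorant $\bar S_g$ with $\int_0^\infty\min(1,\lambda^2t^2)\bar S_g(\lambda)d\lambda\le C_0v_g(t)$.*

(A3) *For some $H<1$, $\omega(kt)\le C_0k^H\omega(t)$ whenever $k\ge1$ and $kt\le1$. The variables $Q_{il}=|R_{il}\mathbf W_i|^2/\{N\omega(2^{-l})^2\}$ have moments of every order bounded uniformly in $N$ and $l\le J$.*

(A4) *For a unit vector $\theta_0$, the index $U(t)=\mathbf Z(t)^T\theta_0$ has a bounded density and range $[a,b]$, with $a<a_0<b_0<b$. Put $\Delta(x)=\min(x-a,b-x)$. For some $\kappa\ge0$ and all $0<t\le1$, the law of $(U(0),U(t))$ dominates the measure on $[a,b]^2$ with density*
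$$\{C_0\omega(t)\}^{-1}\min\{\Delta(x),\Delta(x')\}^\kappa\,\mathbf 1\{|x-x'|\le\omega(t)/C_0\}.$$

(A5) *The link belongs to $\mathcal H(s,L)$ with $s>2$, and $|\theta-\theta_0|\le n^{-1/2}$. Whenever $\delta(\mathbf w)=\mathbf x^T\gamma+\phi'(\mathbf z^T\theta_0)\mathbf z^T\eta+g(\mathbf z^T\theta_0)$, with $\eta\perp\theta_0$ and $g$ Lipschitz,*
$$v_\delta(t)\ge C_0^{-1}\omega(t)^2(|\gamma|^2+|\eta|^2),\qquad0<t\le1.$$

(A6) *We have $N\le n^{C_0}$ and $K\asymp n^\rho$ for some $0<\rho<1/(3+\kappa)$. For some $c_0>0$,*
$$\min(\sqrt NK^{-s},\,B_NK^{1-s})\le n^{-1/2-c_0}.$$

Assumption (A1) allows irregular and unbalanced schedules, and a different error covariance for every subject. Assumption (A2) excludes spectral peaks away from frequency zero, but allows subject-level random components and visit-level variation in the covariates. It holds whenever every $S_g$ is nonincreasing, since $1-x^{-1}\sin x\asymp\min(1,x^2)$.

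Assumption (A4) says that the index moves by amounts of order $\omega(t)$ in time $t$. The case $\kappa=0$ corresponds to an index density bounded away from zero, as in Cai, Jin and Wang (2020). Assumption (A5) is the usual nonsingularity of the information matrix, stated for increments.

When $\kappa=0$, Assumption (A6) can be met if $N\le n^x$ for some $x<2s/3-1$. This range always extends beyond the usual threshold $n^{1/(2s)}$ for dense sampling. If also $\omega(t)=O(\sqrt t)$ and $s>5/2$, any polynomial growth of $N$ is allowed.

Fix the law of the covariates and, for each $n$, the law of the schedules. Let $\mathcal P_n$ be the set of all choices of $\beta,\theta,\phi$ and error laws that satisfy (A1) and (A5). Our first theorem does not need stationarity.

**Theorem 2.1.** *Suppose that the schedules satisfy (A1) and that $\mathbf Z(t)^T\theta_0$ has a density bounded uniformly in $t$. Let $s>2$, $\phi_0\in\mathcal H(s,L/2)$ and $\alpha<1/2$. There are $c>0$ and finite sets $\mathcal Q_n$ of models such that, for large $n$, all estimators satisfy*

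$$\max_{\mathcal Q_n}P\Big(\sup_{[a_0,b_0]}|\hat\phi^\circ-\phi^\circ|\ge cr_n\Big)>\alpha,$$

$$\max_{\mathcal Q_n}P\Big(|\hat\beta-\beta|\ge\frac c{\sqrt nB_N}\Big)>\alpha,\qquad\max_{\mathcal Q_n}P\Big(|\hat\theta-\theta|\ge\frac c{\sqrt nB_N}\Big)>\alpha.$$

*The last two bounds presuppose $p\ge1$ and $q\ge2$, respectively. In these models the errors are Gaussian with variance $\sigma^2$, $|\theta-\theta_0|\le n^{-1/2}$, and the links lie in $\mathcal H(s,L)$ and converge to $\phi_0$ in $C^2$.*

**Theorem 2.2.** *Assume (A1)–(A6), and let the pilot estimator of $\theta$ be $\sqrt n$-consistent uniformly over $\mathcal P_n$. Then, uniformly over $\mathcal P_n$,*

$$|\hat\beta-\beta|+|\hat\theta-\theta|=O_p\Big(\frac1{\sqrt nB_N}\Big),\qquad\sup_{[a_0,b_0]}|\hat\phi^\circ-\phi^\circ|=O_p(r_n).$$

The class $\mathcal P_n$ is local in $\theta$, so $\theta_0$ is an admissible pilot for minimax purposes. In applications, a pilot can be computed from one visit per subject, for example by the method of Liang et al. (2010) under their conditions.

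**Corollary 2.1.** *Assume (A1)–(A6), and suppose that some link satisfies (A5) with $L/2$ and $C_0/2$ in place of $L$ and $C_0$. The minimax rates in probability over $\mathcal P_n$ are $1/(\sqrt nB_N)$ for $\beta$ and $\theta$, $r_n$ for $\phi^\circ$, and $h^s+n^{-1/2}$ for $\phi$.*

*In particular, let $N\to\infty$. The coefficients can be estimated at a rate $o(n^{-1/2})$ if and only if $\int_0^1\omega(t)t^{-3/2}dt=\infty$. The centered link can be estimated at such a rate if and only if, in addition, $N/(n^{1/(2s)}\log n)\to\infty$.*

Section 4 defines two SCBs. Both use the smoothness constants $s$ and $L$ to bound the bias. The first also uses $\sigma$ and $C_0$. The second needs no bound on the error variance and is intended for symmetric errors.

**Theorem 2.3.** *Under the conditions of Theorem 2.2, the first band satisfies*

$$\liminf_{n\to\infty}\inf_{\mathcal P_n}P\{\phi^\circ(u)\in\mathcal C_n(u)\text{ for all }u\in[a_0,b_0]\}\ge1-\alpha.$$

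*The second band has the same property over the subclass in which $\boldsymbol\varepsilon_i$ and $-\boldsymbol\varepsilon_i$ have the same law given the schedule. Both have maximal width $O_p(r_n)$, uniformly. Under the conditions of Corollary 2.1 and for $\alpha<1/2$, no band with this coverage, on either class, has maximal width $o_p(r_n)$ uniformly.*

The last theorem shows that working independence cannot pass the root-$n$ barrier when the covariates are persistent.

**Theorem 2.4.** *Assume (A1), (A2) and (A4), with a continuous index density and $\theta=\theta_0$. Suppose that some continuous $g$ supported in $[a_0,b_0]$ satisfies $\mathrm Eg(U(0))=0$ and $\inf_{0\le t\le1}\mathrm E\{g(U(0))g(U(t))\}>0$. Let $\check\phi$ be the pooled local linear estimator computed with the true $\beta$ and $\theta$, a symmetric Lipschitz probability kernel of compact support, and a bandwidth $h'\to0$ with $nh'/\log n\to\infty$. If the errors are $N(0,\sigma^2)$ random intercepts, then*

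$$\lim_{x\downarrow0}\limsup_{n\to\infty}P\Big(\sup_{[a_0,b_0]}|\check\phi^\circ-\phi^\circ|\le xn^{-1/2}\Big)=0.$$

## 3. Error decomposition

The simplest linear model shows why the covariates should determine the working correlation.

**Proposition 3.1.** *Let $Y_{ij}=\beta X_{ij}+\varepsilon_{ij}$, where $\mathbb X=(X_{ij})$ is a fixed nonzero $n\times N$ matrix. Let the error vectors be independent and centered, with a common covariance $\Sigma$ subject only to $\operatorname{tr}\Sigma\le N\sigma^2$. The minimax mean squared error for $\beta\in\mathbb R$ is*
$$N\sigma^2\big/\{\operatorname{tr}(\mathbb X^T\mathbb X)^{1/2}\}^2.$$
*It is attained by generalized least squares with working covariance $(\mathbb X^T\mathbb X)^{1/2}$.*

This is an elementary instance of the duality between the operator and nuclear norms. That duality is also used by Armstrong, Weidner and Zeleneev (2022) for interactive fixed effects, and the same trace appears in Li and Miklau (2013). The integral $B_N$ plays the role of the normalized trace, and (2.4) is a multiscale substitute for the matrix square root.

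From now on $c$ and $C$ are positive constants that may change from line to line. Put $\omega_l=\omega(2^{-l})$ and $y_l=2^{l/2}\omega_l$. Since $\omega$ is bounded, nondecreasing and subadditive, and $2^J\asymp N$,

$$B_N\asymp\sum_{l=0}^Jy_l,\qquad c\le B_N\le C\sqrt N.$$

For a function $\delta$ of the covariates, define

$$e_{il}(\delta)^2=\frac{2^l}N|R_{il}\delta(\mathbf W_i)|^2,\qquad e_l(\delta)^2=\mathrm Ee_{il}(\delta)^2,\qquad\|\delta\|=\sum_{l=0}^Je_l(\delta).$$

Let $\langle f,\delta\rangle_l$ be the expectation of $\langle f,\delta\rangle_{l,\mathcal A}$ for fixed $f$ and $\delta$.

**Proposition 3.2.** *Assume (A1) and (A2). For fixed Lipschitz functions $f_0,\dots,f_J$, define $\mathbf a_i$ by (2.5). Given the schedule, $\mathbf a_i$ has mean zero and, for every $x\in\mathbb R^{N_i}$,*

$$\mathrm E(x^T\mathbf a_i)^2\le C\,\frac{|x|^2}N\max_le_l(f_l)^2,\tag{3.1}$$

*where $C$ depends only on $C_0$.*

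The signals from different scales add up in the constraint of (2.4), whereas (3.1) charges only for the largest scale. This is the source of the full factor $\log N$ for covariates of Brownian roughness.

For the next two results, condition on preliminary estimates satisfying

$$\begin{gathered}|\tilde\theta-\theta|\le n^{-1/2}\log n,\qquad|\hat a-a|+|\hat b-b|=o(1/K),\\\sup_{[a-1/K,\,b+1/K]}\big(|\tilde\phi'-\phi'|+|\tilde\phi''-\phi''|\big)\le n^{-c}.\end{gathered}\tag{3.2}$$

A *contrast of scale $r$* is a functional $\Psi(\delta)=\int\psi g$ of the spline part of (2.2). Here $\int\psi=0$, $|\psi|\le C/r$, and $\psi$ is supported in an interval of length $r$ inside a fixed compact subinterval of $(a,b)$.

**Proposition 3.3.** *Under (A1)–(A6) and (3.2), there is $\tau>0$ such that, for all $\delta\in\mathcal G$ and all contrasts of scale $r$,*

$$|\gamma|+|\eta|\le\frac C{B_N}\|\delta\|,\qquad|\Psi(\delta)|\le C\Big(\frac{r^\tau}{B_N}+\frac1{\sqrt{Nr}}\Big)\|\delta\|.$$

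Write $\mu=\mu_{\mathcal G}+\delta_0$, where $\mu_{\mathcal G}\in\mathcal G$ and $\delta_0$ is Lipschitz and bounded by $C$. Put $\delta_1=\mu_{\mathcal G}-\hat\mu$. Then

$$T_i(\Psi)-\Psi(\mu_{\mathcal G})=\mathbf a_i^T\boldsymbol\varepsilon_i+\zeta_i,\qquad\zeta_i=\mathbf a_i^T(\delta_0+\delta_1)(\mathbf W_i)-\Psi(\delta_1).$$

**Proposition 3.4.** *Assume (A1)–(A6) and (3.2). Let $|\mathcal A|\asymp n$, and let $\mathcal A$ and $\mathcal B$ be independent of the preliminary estimates. There is $c>0$ such that, for every sufficiently small $\epsilon>0$, the following statements hold with probability tending to one. First,*

$$\|\delta_1\|\le n^\epsilon\big(\sqrt{K/n}+\|\delta_0\|\big).\tag{3.3}$$

*Second, simultaneously for all $\Psi$,*

$$\hat d(\Psi)\le C\sup_{\delta\in\mathcal G}|\Psi(\delta)|/\|\delta\|.\tag{3.4}$$

*Third, for all $\Psi$ and $i\in\mathcal B$, and conditionally on the data in $\mathcal A$, the variable $\mathbf a_i^T\boldsymbol\varepsilon_i$ is centered with variance at most $C\sigma^2\hat d(\Psi)^2$, and*

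$$|\mathrm E\zeta_i|+\{\operatorname{var}(\zeta_i)/n\}^{1/2}\le\hat d(\Psi)\big(n^{-1/2-c}+n^\epsilon\|\delta_0\|\big).\tag{3.5}$$

*The same holds for the subspace $\eta=0$, with no condition on $\tilde\phi$.*

## 4. Implementation

Split the subjects into a fixed number of folds of comparable size. Every computation below uses new folds. If an optimization problem has no solution, an event whose probability tends to zero, set its output to an arbitrary value.

*Step 1.* Compute the pilot $\tilde\theta$. Let $\hat a$ and $\hat b$ be the smallest and largest values of $\mathbf Z_{i1}^T\tilde\theta$.

*Step 2.* Compute (2.3) with $\eta=0$, and call its spline part $\hat g$. Choose $\tilde\phi\in\mathcal H(s,L)$ to minimize the oscillation of $\tilde\phi-\hat g$ on $[\hat a,\hat b]$.

*Step 3.* Estimate each coordinate of $\eta$ by the mean of its scores (2.5). Replace $\tilde\theta$ by $(\tilde\theta+\hat\eta)/|\tilde\theta+\hat\eta|$. Repeat this a sufficiently large fixed number of times, depending only on $s$ and the constants in (A6). The final value is $\hat\theta$.

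*Step 4.* With $\tilde\theta=\hat\theta$, estimate $\beta$ by the mean scores for the coordinates of $\gamma$.

For the link, take a bounded, compactly supported orthonormal wavelet basis with at least $s$ vanishing moments. Start at a fixed resolution at which all basis functions meeting $[a_0,b_0]$ are supported inside $(a,b)$, and stop at a resolution of order $h$. On $[a_0,b_0]$, the truncated expansion of a centered function $g^\circ$ has the form

$$\sum_{m=1}^{m_n}\sum_k\Psi_{mk}(g)\chi_{mk}(u),\qquad2^{-m_n}\asymp h,$$

where $m=1$ refers to the scaling functions. At level $m$ there are $O(2^m)$ functionals. Normalize them so that each is a contrast of scale of order $2^{-m}$ and $\sum_k|\chi_{mk}|\le C$.

Fix a multiple $G$ of four. For $\Psi_{mk}$, divide $\mathcal B$ into $Gm$ nearly equal groups and compute the mean score in each. Let $\hat\Psi_{mk}$ be the median of these means, and set $\hat\phi^\circ=\sum_{m,k}\hat\Psi_{mk}\chi_{mk}$.

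*The bands.* Let $g_K$ be a spline quasi-interpolant of $\phi$. It satisfies $|\phi-g_K|\le CK^{-s}$ and $|\phi'-g_K'|\le CK^{1-s}$ on $[a-1/K,b+1/K]$. Wavelet projections are bounded in the uniform norm, so

$$\sup_{[a_0,b_0]}\Big|\phi^\circ-\sum_{m,k}\Psi_{mk}(g_K)\chi_{mk}\Big|\le E_n:=C_1L\big[h^s+\{(\hat b-\hat a)/K\}^s\big],\tag{4.1}$$

where $C_1$ depends only on $s$ and the wavelet expansion. By (A6), $E_n=O_p(r_n)$. The band is the sum of intervals

$$\mathcal C_n(u)=\sum_{m,k}\chi_{mk}(u)I_{mk}+[-E_n,E_n].$$

For the first band, take

$$I_{mk}=\hat\Psi_{mk}\pm M\sigma\hat d(\Psi_{mk})\sqrt{Gm/|\mathcal B|},$$

where $M$ is a large constant depending only on $\alpha$, $C_0$ and the wavelet expansion.

For the second band, let $I_{mk}$ run from the $(Gm/4)$th smallest to the $(Gm/4)$th largest group mean, enlarged by $\hat d(\Psi_{mk})/\sqrt n$ at each end. Choose $G$ so that $2\sum_{m,k}e^{-Gm/25}\le\alpha$. This use of order statistics follows the classical sign test; see also Kuchibhotla, Balakrishnan and Wasserman (2024).

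## 5. Examples

Assumption (A2) holds when $\mathbf W$ is a bounded function of a stationary reversible Markov process. By the spectral theorem, each $g(\mathbf W)$ then has a covariance that is a mixture of exponentials, so $S_g$ is nonincreasing.

It also holds when $\mathbf W$ is a bounded function of independent stationary Gaussian processes with nonincreasing spectral densities. This follows from the Hermite expansion, because convolutions of symmetric unimodal laws are unimodal.

The moment condition in (A3) follows from Minkowski's inequality if $\mathrm E|\mathbf W(t)-\mathbf W(0)|^k\le C_k\omega(t)^k$ for all $k$. It also holds if $\omega(t)\ge c\sqrt t$ and the total variation of the path has all moments. The second criterion covers coordinates of $\mathbf X$ that switch between finitely many values at bounded rates.

Here is a family that satisfies all the design assumptions. Let $F$ be the even function of period two with $F(x)=x$ on $[0,1]$. Let the coordinates of $\mathbf W(t)$ be independent copies of $F(\xi+V(t))$, where $\xi$ is uniform on $[0,2]$ and $V$ is an independent fractional Brownian motion of index $H\in(0,1)$. Then $\omega(t)\asymp t^H$, and (A3) holds.

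Expanding $g$ in cosines writes the covariance of $g(\mathbf W)$ as a nonnegative combination of the functions $\exp(-\pi^2|k|^2t^{2H}/2)$, where $k$ ranges over nonzero integer vectors. Symmetric stable densities are unimodal, which gives (A2). The expansion also gives $v_g(t)\ge c\,\omega(t)^2\operatorname{var}g(\mathbf W(0))$. Conditioning on the index then yields the inequality in (A5), with a suitable constant, for every link that is nonconstant on $[a,b]$. Positivity of the covariance gives the persistence condition of Theorem 2.4.

The joint density of $(\mathbf Z(0),\mathbf Z(t))$ is at least $c\,\omega(t)^{-q}$ when the two points are within distance $C\omega(t)$. Thus (A4) holds with $\kappa=0$ if $\theta_0$ is a coordinate axis. For any $\theta_0$ it holds with $\kappa=2(q-1)$, because the slice of the cube at index value $x$ contains a ball of radius $c\Delta(x)$ whose center is Lipschitz in $x$.

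Adding an independent standard normal variable to $V$ at each time gives an example with $\omega\asymp1$. Hence every row of the table in Section 1 occurs.

## 6. Concluding remarks

Under the stated conditions, the value of additional visits is determined by one integral of the covariate increments. The least favorable errors in Theorem 2.1 have a simple form: they are nested random intercepts, with variance proportional to $y_l$ at time scale $2^{-l}$. Given the pilot, the proof of Theorem 2.2 does not use the zero mean of the errors. Unknown subject-specific trends can therefore be included in the errors, provided they are independent of the covariates and respect the second moment bound.

There are several limitations. We obtain rates rather than exact constants, except in Proposition 3.1, and the bands are conservative. Their finite-sample performance has not been studied. The upper bounds do not cover nonstationary covariates such as time itself, coefficients of time-invariant covariates, the case $s\le2$, or values of $N$ outside (A6).

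If the first part of (A3) is dropped, as differentiable covariates require, the proofs apply with $H=1$ and $\tau=0$. The coefficient rates are then unchanged, while the second term in the upper bound for $\phi^\circ$ acquires a factor $\log^{3/2}n$.

## Appendix

Suprema and Lipschitz constants of functions of $\mathbf w$ are taken over the convex hull of the support of $\mathbf W$. The subject index is dropped from the projections when no confusion can arise.

### A.1. Preliminaries

**Lemma A.1.** (i) (Montgomery and Vaughan, 1974) *If the real numbers $t_j$ are at least $\delta$ apart, then every interval $\Lambda$ satisfies*
$$\int_\Lambda\Big|\sum_jz_je^{\mathrm i\lambda t_j}\Big|^2d\lambda\le(|\Lambda|+2\pi/\delta)|z|^2.$$

(ii) (The matrix Bernstein inequality; Tropp, 2012) *Let $M_1,\dots,M_n$ be independent and identically distributed positive semidefinite $D\times D$ matrices, with operator norms at most $A$ and $\mathrm EM_1\preceq I$. For $0<x\le1$,*
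$$P\Big(\Big\|n^{-1}\sum_iM_i-\mathrm EM_1\Big\|_{\rm op}>x\Big)\le2D\exp\{-nx^2/(4A)\}.$$

**Lemma A.2.** *Under (A1) and (A2), every Lipschitz function $\delta$ satisfies*

$$v_\delta(t')\le C\max(1,t'/t)^2v_\delta(t),\qquad e_l(\delta)^2\asymp2^lv_\delta(2^{-l}),\tag{A.1}$$

$$e_{il}(\delta)^2\le\min\big\{\operatorname{Lip}(\delta)^2y_l^2Q_{il},\ C2^l\sup|\delta|^2\big\},\qquad\mathrm EQ_{il}\le C.\tag{A.2}$$

*With $p_l(\delta)^2=\langle\delta,\delta\rangle_l$, one also has*

$$p_l(\delta)\le e_l(\delta)\le C\sum_{k=0}^J2^{-|k-l|/2}p_k(\delta).\tag{A.3}$$

*The empirical versions of $p_l$ and $e_l$ satisfy (A.3) as well.*

**Proof of Lemma A.2.** By (A2), $v_\delta(t)\asymp\nu_\delta+\int\min(1,\lambda^2t^2)\bar S_\delta(\lambda)d\lambda$. This gives the first part of (A.1).

An interval $I$ of level $l\le J$ contains $N_I\asymp N2^{-l}$ visits, with $N_I\ge2$. A fixed positive fraction of its pairs of visits are at least $c2^{-l}$ apart. Also,

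$$|R_lx|^2=\sum_I\frac1{2N_I}\sum_{t_j,t_k\in I}(x_j-x_k)^2.$$

These facts give the second part of (A.1) and also (A.2).

The range of $P_l$ lies in that of $R_l$, so $p_l\le e_l$. Next, $R_lx=\sum_kR_lP_kx$. For $k\ge l$ we have $|R_lP_kx|\le|P_kx|$. For $k<l$, the vector $P_kx$ is affine in time on each interval of level $k+1$. Because the visits are spread out, its slope there is at most $C2^k$ times its root mean square. Hence $|R_lP_kx|\le C2^{k-l}|P_kx|$. Multiplying by $(2^l/N)^{1/2}$ and applying Minkowski's inequality, under the true or the empirical law, gives (A.3). ∎

In particular,

$$\|\delta\|\le C\min\big\{B_N\operatorname{Lip}(\delta),\ \sqrt N\sup|\delta|\big\}.\tag{A.4}$$

**Lemma A.3.** *Assume (A1), (A2) and (A4). Let $g$ be Lipschitz, and put $g^0(\mathbf w)=g(\mathbf z^T\theta_0)$. Let $I\subset[a+\Delta,b-\Delta]$ be an interval of length $r$, where $0<\Delta\le(b-a)/4$. For every $l\le J$, the standard deviation of $g$ under the uniform law on $I$ satisfies*

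$$\operatorname{sd}_I(g)\le C\Delta^{-\kappa/2}\Big(\sqrt r+\frac{\omega_l}{\sqrt r}\Big)\frac{e_l(g^0)}{y_l}.$$

**Proof of Lemma A.3.** Put $w=c\,\omega_l$, with $c$ so small that $2w\le\omega_l/C_0$ and $w\le(b-a)/2$. Choose an interval $I'$ of length $\max(r,w)$ with $I\subset I'\subset[a+\Delta,b-\Delta]$. Divide it into $k$ equal cells of length between $w/2$ and $w$.

Let $\Xi$ be the sum of the variances of $g$ within the cells and of the squared differences between the means of adjacent cells. Integrating $\{g(x)-g(x')\}^2$ over equal or adjacent cells and using (A4) gives

$$\Xi\le C\Delta^{-\kappa}v_{g^0}(2^{-l})/\omega_l.$$

The Cauchy–Schwarz inequality gives $\operatorname{sd}_{I'}(g)^2\le Ck\,\Xi$. Moreover, $\operatorname{sd}_I(g)^2\le(|I'|/r)\operatorname{sd}_{I'}(g)^2$. Since $k\le C|I'|/\omega_l$,

$$\operatorname{sd}_I(g)^2\le C\Delta^{-\kappa}\,\frac{|I'|^2}r\,\frac{v_{g^0}(2^{-l})}{\omega_l^2}.$$

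The result follows from (A.1). ∎

**Lemma A.4.** *Under (A1)–(A6) and (3.2), every $\delta\in\mathcal G$ with components $(\gamma,\eta,g)$ satisfies, for all $l\le J$,*

$$(|\gamma|+|\eta|)y_l+e_l(g^0)\le Ce_l(\delta),\tag{A.5}$$

$$\operatorname{osc}g\le CK^{(1+\kappa)/2}e_l(\delta)/y_l,\tag{A.6}$$

$$e_{il}(\delta)^2\le CK^{2+\kappa}(1+Q_{il})e_l(\delta)^2.\tag{A.7}$$

*The oscillation is taken over $[a-1/K,b+1/K]$. For small $\epsilon>0$, put $\epsilon_n=K^{(2+\kappa)/2}n^{\epsilon-1/2}$. With probability tending to one, for all $l\le J$ and $f,\delta\in\mathcal G$,*

$$|\hat e_l(\delta)^2-e_l(\delta)^2|\le\epsilon_ne_l(\delta)^2,\qquad|\langle f,\delta\rangle_{l,\mathcal A}-\langle f,\delta\rangle_l|\le\epsilon_ne_l(f)e_l(\delta).\tag{A.8}$$

**Proof of Lemma A.4.** Apply Lemma A.3 with $\Delta=(b-a)/(4K)$. Every spline interval meets $[a+\Delta,b-\Delta]$ in an interval of length of order $1/K$. Equivalence of norms for polynomials of fixed degree gives

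$$\sup|g'|+K^{-1}\sup|g''|\le CK^{(1+\kappa)/2}(1+K\omega_l)\,e_l(g^0)/y_l.\tag{A.9}$$

Now compare the means of $g$ along nested intervals whose lengths decrease geometrically from order one to order $1/K$. Summing the bounds of Lemma A.3 gives

$$\operatorname{osc}g\le CK^{\kappa/2}(1+\omega_l\sqrt K)\,e_l(g^0)/y_l.\tag{A.10}$$

Let $\delta^0$ be obtained from $\delta$ by replacing $\tilde\theta$ with $\theta_0$, $\tilde\phi$ with $\phi$, and $\eta$ with its projection onto $\theta_0^\perp$. By (A5) and (A.1), $(|\gamma|+|\eta|)y_l\le Ce_l(\delta^0)$. The triangle inequality and (A.2) then give $e_l(g^0)\le Ce_l(\delta^0)$.

By (3.2), the replacement changes the $\eta$ term by a function with Lipschitz constant $o(|\eta|)$. It changes the spline term by a function with supremum at most $C|\tilde\theta-\theta_0|\sup|g'|$ and Lipschitz constant at most $C|\tilde\theta-\theta_0|(\sup|g'|+\sup|g''|)$. By (A.2) and (A.9), the $e_l$ seminorm of the latter change is at most

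$$C|\tilde\theta-\theta_0|\min(K,\omega_l^{-1})K^{(1+\kappa)/2}(1+K\omega_l)e_l(g^0)\le C|\tilde\theta-\theta_0|K^{(3+\kappa)/2}e_l(g^0).$$

This is $o(1)e_l(g^0)$ by (A6). Thus $e_l(\delta-\delta^0)=o(1)e_l(\delta^0)$, uniformly in $l$ and $\delta$. This proves (A.5), and (A.6) follows from (A.10).

For (A.7), use the Lipschitz bound in (A.2) for the $\gamma$ and $\eta$ terms. For the spline term, use the Lipschitz bound with (A.9) if $K\omega_l\le1$. If $K\omega_l>1$, subtract a constant and use the supremum bound with (A.10), noting that $2^l=y_l^2/\omega_l^2$.

Finally, represent each subject's two quadratic forms in an $e_l$-orthonormal basis of $\mathcal G$. The resulting matrices are positive semidefinite, have means at most $I$, and have norms at most $CK^{2+\kappa}(1+Q_{il})$. By (A3), discarding the event $Q_{il}>n^\epsilon$ changes their means by less than any negative power of $n$. With probability tending to one, this event occurs for no $i$ or $l$. Lemma A.1(ii) and a union bound over the $O(\log n)$ levels give (A.8). ∎

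### A.2. Proofs of propositions and theorems

**Proof of Proposition 3.1.** Let $\mathbb X=UDV^T$ be the reduced singular value decomposition, and put $A=UV^T/\operatorname{tr}D$. The stated estimator, computed with the generalized inverse, is $\sum_{ij}A_{ij}Y_{ij}$. It is unbiased, with variance $\operatorname{tr}(A\Sigma A^T)\le N\sigma^2/(\operatorname{tr}D)^2$. Conversely, Gaussian errors with $\Sigma=N\sigma^2VDV^T/\operatorname{tr}D$ give a normal location model with information $(\operatorname{tr}D)^2/(N\sigma^2)$. Its minimax risk is the reciprocal of this number. ∎

**Proof of Proposition 3.2.** Condition on the schedule. Each $P_l$ annihilates constants, so stationarity gives $\mathrm E\mathbf a_i=0$. Put $d=\max_le_l(f_l)$ and $z_l=P_lx$. Then

$$x^T\mathbf a_i=\sum_l\frac{2^l}Nz_l^Tf_l(\mathbf W_i),\qquad\sum_l|z_l|^2\le|x|^2,\qquad v_{f_l}(2^{-l})\le Cd^22^{-l}.$$

The term $l=0$ is at most $|x||R_0f_0(\mathbf W_i)|/N$ in absolute value. Its second moment is at most $Cd^2|x|^2/N$. It remains to treat $l\ge1$.

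Put $\hat z_l(\lambda)=\sum_jz_{lj}e^{\mathrm i\lambda t_{ij}}$. On each interval of level $l$, the vector $z_l$ is orthogonal to affine functions. The measure with masses $z_{lj}$ at the times $t_{ij}$ is therefore the second derivative of a piecewise linear function that vanishes at the partition points and outside $[0,1]$. On an interval $I$ of level $l$, that function is bounded by $C2^{-l}(N2^{-l})^{1/2}|z_{l,I}|$, where $z_{l,I}$ is the restriction of $z_l$ to $I$. Plancherel's theorem gives

$$\int\lambda^{-4}|\hat z_l(\lambda)|^2d\lambda\le CN2^{-4l}|z_l|^2.$$

Together with Lemma A.1(i), this shows that, for every integer $k<J$,

$$\int_{2^k}^{2^{k+1}}|\hat z_l(\lambda)|^2d\lambda\le CN\min(1,16^{k-l})|z_l|^2.\tag{A.11}$$

Time shifts act unitarily on the $L^2$ space generated by $\mathbf W$. By (A2), each $f_l(\mathbf W(0))$ is the sum of an invariant part, a part with mutually orthogonal translates and squared norm $\nu_{f_l}/2$, and a mean-square continuous part with spectral density proportional to $S_{f_l}$. Parts of different types are orthogonal, also for different $l$. The invariant parts are annihilated by the $z_l$. Split the continuous parts by the spectral projections onto the bands $2^k\le|\lambda|<2^{k+1}$, $k<J$, and $|\lambda|\ge2^J$. Give the last band the index $J$, and include in it the parts with orthogonal translates. Distinct bands are orthogonal.

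Let $A_{kl}$ be the $L^2$ norm of the component of $(2^l/N)z_l^Tf_l(\mathbf W_i)$ in band $k$. Monotonicity of $\bar S_{f_l}$, (A2) and (A.1) give

$$\bar S_{f_l}(2^k)\le C2^{-k}v_{f_l}(2^{-k})\le Cd^22^{-k-l}\max(1,4^{l-k}).$$

Combining this with (A.11), for $k<J$,

$$A_{kl}^2\le C\,\frac{d^2}N\,2^{-|k-l|}|z_l|^2.\tag{A.12}$$

For $k=J$, divide $[2^J,\infty)$ into intervals of length $2^J\asymp N$ and apply Lemma A.1(i) to each. This gives

$$A_{Jl}^2\le C\frac{4^l}{N^2}|z_l|^2\Big\{\nu_{f_l}+2^J\bar S_{f_l}(2^J)+\int_{2^J}^\infty\bar S_{f_l}\Big\}\le C\frac{4^l}{N^2}|z_l|^2v_{f_l}(2^{-J}).$$

Since $v_{f_l}(2^{-J})\le Cd^22^{-l}$, (A.12) holds for $k=J$ too. Orthogonality between bands, the triangle inequality within bands and Young's convolution inequality now bound the second moment by

$$\sum_{k\le J}\Big(\sum_{l\ge1}A_{kl}\Big)^2\le C\frac{d^2}N\sum_k\Big(\sum_l2^{-|k-l|/2}|z_l|\Big)^2\le C\frac{d^2}N|x|^2.\qquad∎$$

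**Proof of Proposition 3.3.** Summing (A.5) over $l$ proves the first inequality. A contrast supported in $I$ is bounded by $C\operatorname{sd}_I(g)$. Lemma A.3 with fixed $\Delta$, together with (A.5), therefore gives

$$|\Psi(\delta)|D(r)\le C\|\delta\|,\qquad D(r)=\sum_{l=0}^J\frac{y_l}{\sqrt r+\omega_l/\sqrt r}.$$

If $r<\omega_J$, the term $l=J$ gives $D(r)\ge c\sqrt{Nr}$.

Otherwise, let $l_*$ be the first level with $\omega_{l_*}\le r$. Then $\sum_{l\ge l_*}y_l\le2\sqrt rD(r)$. If $l_*>0$, subadditivity gives $\omega_{l_*}>r/2$, so $D(r)\ge c2^{l_*/2}\sqrt r$. We may take $H>1/2$ in (A3). Then

$$\sum_{l<l_*}y_l\le C2^{l_*/2}\sum_{j\ge1}2^{-j/2}\min(1,2^{jH}r)\le C2^{l_*/2}r^{1/(2H)}.$$

Hence $B_N\le Cr^\tau D(r)$, with $\tau=1/(2H)-1/2\in(0,1/2)$. ∎

**Proof of Proposition 3.4.** Work on the event (A.8). By (A.3), the Hilbert norm $|\delta|_P=\{\sum_lp_l(\delta)^2\}^{1/2}$ is equivalent to $\{\sum_le_l(\delta)^2\}^{1/2}$. It is thus equivalent on $\mathcal G$ to its empirical version, and $\|\delta\|\le C\sqrt{J+1}\,|\delta|_P$.

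The noise enters the normal equations of (2.3) through the functional

$$f\longmapsto\frac1{|\mathcal A|}\sum_{i\in\mathcal A}\sum_l\frac{2^l}Nf(\mathbf W_i)^TP_{il}\boldsymbol\varepsilon_i.$$

Apply Proposition 3.2 conditionally on the errors, with all $f_l$ equal to one element of a $|\cdot|_P$-orthonormal basis of $\mathcal G$. Summing over the basis shows that the squared dual norm of this functional has expectation at most $C\sigma^2K/n$. By Markov's inequality, the empirical $|\cdot|_P$ norm of $\delta_0$ is $O_p(\|\delta_0\|)$. Hence $|\delta_1|_P=O_p(\sqrt{K/n}+\|\delta_0\|)$, which proves (3.3).

By finite-dimensional duality, $\hat d(\Psi)$ is the supremum over $\delta$ of $|\Psi(\delta)|$ divided by

$$\sum_l\sup_{f\in\mathcal G}\frac{\langle f,\delta\rangle_{l,\mathcal A}}{\hat e_l(f)}.$$

Write $\hat p_l$ for the empirical version of $p_l$. Taking $f=\delta$ and using the Cauchy–Schwarz inequality, (A.3) and (A.8), this denominator is at least

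$$\sum_l\frac{\hat p_l(\delta)^2}{\hat e_l(\delta)}\ge\frac{\{\sum_l\hat p_l(\delta)\}^2}{\sum_l\hat e_l(\delta)}\ge c\|\delta\|.$$

This proves feasibility of (2.4) and the bound (3.4).

Now condition on $\mathcal A$ and write $\hat d=\hat d(\Psi)$. By (A.8), $e_l(f_l)\le2\hat d$. Proposition 3.2 gives the claims about $\mathbf a_i^T\boldsymbol\varepsilon_i$. The constraint in (2.4) gives

$$\mathrm E\zeta_i=\sum_l\big\{\langle f_l,\delta_1\rangle_l-\langle f_l,\delta_1\rangle_{l,\mathcal A}\big\}+\sum_l\langle f_l,\delta_0\rangle_l.$$

Therefore $|\mathrm E\zeta_i|\le2\hat d(\epsilon_n\|\delta_1\|+\|\delta_0\|)$. With $\delta=\delta_0+\delta_1$, (A.7) yields

$$|\mathbf a_i^T\delta(\mathbf W_i)|\le\sum_le_{il}(f_l)e_{il}(\delta)\le C\hat dK^{(2+\kappa)/2}\sum_l(1+Q_{il})^{1/2}e_{il}(\delta).$$

Split each term according to whether $Q_{il}\le n^\epsilon$. On the complementary event, use (A.2) for $\delta_0$, (A.7) for $\delta_1$, and the moments in (A3). The result is

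$$\{\operatorname{var}(\zeta_i)/n\}^{1/2}\le C\hat d\,\epsilon_n(\|\delta_1\|+\|\delta_0\|+n^{-1}).$$

For small $\epsilon$, (A6) gives $\epsilon_nn^\epsilon\sqrt K\le n^{-c}$. Substituting (3.3) proves (3.5). On the subspace $\eta=0$, none of these arguments involves $\tilde\phi$. ∎

**Proof of Theorem 2.1.** Let $J'$ be the first integer with $2^{-J'}<1/(C_0N)$. Put $\bar B=\sum_{l\le J'}y_l$, which is of order $B_N$. For each subject, attach an independent standard normal variable $\xi_I$ to every interval $I$ of level $l\le J'$, and let

$$\varepsilon(t)=\sigma\sum_{l=0}^{J'}(y_l/\bar B)^{1/2}\sum_{I\text{ of level }l}\xi_I\mathbf 1_I(t).$$

These errors are Gaussian with variance $\sigma^2$.

Suppose that two regression functions differ by a function $\delta$ whose supremum and Lipschitz constant are at most $\Lambda$. Let $d_{[0,1]}$ be the value of $\delta(\mathbf W)$ at the subject's first visit. For any other interval $I$ containing a visit, let $d_I$ be the value at the first visit in $I$ minus the value at the first visit in the parent of $I$. Put $d_I=0$ for empty intervals.

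Intervals of level $J'$ contain at most one visit. Hence $\delta(\mathbf W_{ij})=\sum_{I\ni t_{ij}}d_I$. Also,

$$\mathrm E\sum_{I\text{ of level }l}d_I^2\le C\Lambda^2y_l^2.$$

Given the design, adding $\delta$ amounts to shifting each $\xi_I$ by $d_I\sigma^{-1}(\bar B/y_l)^{1/2}$. By the data processing inequality, the Kullback–Leibler divergence between the two samples is at most

$$\frac n{2\sigma^2}\sum_l\frac{\bar B}{y_l}\,C\Lambda^2y_l^2\le\frac{Cn\Lambda^2B_N^2}{\sigma^2}.$$

Take $\Lambda$ to be a small multiple of $1/(\sqrt nB_N)$. Starting from $(0,\theta_0,\phi_0)$, make in turn three changes of size of order $\Lambda$: shift one coordinate of $\beta$, rotate $\theta$, or add to $\phi_0$ a multiple of a smooth compactly supported function that is nonconstant on $[a_0,b_0]$. Each gives a function $\delta$ of the required form. Le Cam's two-point bound proves the three lower bounds of order $1/(\sqrt nB_N)$.

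For the term $h^s$, use independent $N(0,\sigma^2)$ errors. Add to $\phi_0$ one of order $1/h$ disjoint smooth bumps in $[a_0,b_0]$, each of integral zero, width $h$ and height $c'h^s$. The index density is bounded, so the divergences are at most

$$Cc'^2nNh^{2s+1}=Cc'^2\log(nN).$$

For small $c'$ this is an arbitrarily small fraction of $\log(1/h)$. Fano's inequality gives the lower bound $ch^s$. Both testing inequalities are in Tsybakov (2009, Chapter 2). ∎

**Proof of Theorem 2.2.** All bounds below are uniform over $\mathcal P_n$. By (A4) with $t=1$, the index density is at least $c\Delta(x)^\kappa$. Thus

$$|\hat a-a|+|\hat b-b|=O_p(n^{-1/2}+n^{-1/(1+\kappa)})=o_p(1/K).$$

By (A.4) and (A6), the function $(\phi-g_K)(\mathbf z^T\tilde\theta)$ has norm at most $Cn^{-1/2-c_0}$.

In Step 2, take $\mu_{\mathcal G}=\mathbf x^T\beta+g_K(\mathbf z^T\tilde\theta)$. Then $\|\delta_0\|=O_p(B_Nn^{-1/2})$. Some level satisfies $e_l(\delta_1)/y_l\le C\|\delta_1\|/B_N$. Hence (3.3) and (A.6) give

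$$\operatorname{osc}(\hat g-g_K)=O_p(K^{(2+\kappa)/2}n^{\epsilon-1/2})=O_p(n^{-c}).$$

The oscillation of $\tilde\phi-\phi$ on $[\hat a,\hat b]$ is therefore $O_p(n^{-c})$. Both functions lie in $\mathcal H(s,L)$ with $s>2$. The interpolation inequality for Hölder norms, and Hölder continuity of the second derivatives, show that (3.2) holds with probability tending to one.

In a round of Step 3, put $\eta=\theta-(\tilde\theta^T\theta)\tilde\theta$ and

$$\mu_{\mathcal G}=\mathbf x^T\beta+\tilde\phi'(\mathbf z^T\tilde\theta)\mathbf z^T\eta+g_K(\mathbf z^T\tilde\theta).$$

The linearization error $\phi(\mathbf z^T\theta)-\phi(\mathbf z^T\tilde\theta)-\tilde\phi'(\mathbf z^T\tilde\theta)\mathbf z^T\eta$ has gradient

$$\phi'(\mathbf z^T\theta)\theta-\phi'(\mathbf z^T\tilde\theta)\tilde\theta-\tilde\phi''(\mathbf z^T\tilde\theta)(\mathbf z^T\eta)\tilde\theta-\tilde\phi'(\mathbf z^T\tilde\theta)\eta.$$

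Since $\theta-\tilde\theta-\eta=O(|\theta-\tilde\theta|^2)$, Taylor's theorem and (3.2) bound this gradient by $Cn^{-c}|\theta-\tilde\theta|$. By (A.4),

$$\|\delta_0\|\le Cn^{-1/2-c_0}+CB_Nn^{-c}|\theta-\tilde\theta|.\tag{A.13}$$

Propositions 3.3 and 3.4 give $\hat d\le C/B_N$ for each coordinate of $\eta$. Choosing $\epsilon$ small and applying Chebyshev's inequality, the updated estimate has error

$$O_p\big\{1/(\sqrt nB_N)+n^{-c}|\theta-\tilde\theta|\big\}.$$

In particular, (3.2) remains valid with probability tending to one. Because $B_N\le Cn^{C_0/2}$, a fixed number of rounds gives the stated rate for $\hat\theta$. In Step 4, (A.13) then gives $\|\delta_0\|=O_p(n^{-1/2-c})$, and the same argument gives the rate for $\hat\beta$.

For the link, condition on all data except the last fold $\mathcal B$, and work on the event of Proposition 3.4. The group means are independent. For large $n$, each is within $M\sigma\hat d(\Psi_{mk})\sqrt{Gm/|\mathcal B|}$ of $\Psi_{mk}(g_K)$ with probability at least $1-C/M^2$. The probability that, for some $(m,k)$, at least a quarter of the groups violate this bound is at most

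$$C\sum_{m\ge1}2^m\,2^{Gm}(C/M^2)^{Gm/4}.\tag{A.14}$$

This tends to zero as $M\to\infty$. Outside that event, Proposition 3.3 and (4.1) give

$$\sup_{[a_0,b_0]}|\hat\phi^\circ-\phi^\circ|\le E_n+CM\sum_{m\le m_n}\sqrt{\frac mn}\Big(\frac{2^{-\tau m}}{B_N}+\sqrt{\frac{2^m}N}\Big).\tag{A.15}$$

The sum is at most a constant times $1/(\sqrt nB_N)+\{\log(1/h)/(nNh)\}^{1/2}$, which is $O(r_n)$. ∎

**Proof of Corollary 2.1.** Take $\phi_0$ to be the link in the hypothesis. A perturbation that is small in $C^2$ changes $\phi'(\mathbf z^T\theta_0)\mathbf z^T\eta$ by a function with Lipschitz constant $o(|\eta|)$. Thus $\mathcal Q_n\subset\mathcal P_n$ for large $n$. Theorems 2.1 and 2.2, with pilot $\theta_0$, give the first two rates.

To estimate the level of $\phi$, average $Y_{i1}-\mathbf X_{i1}^T\hat\beta-\hat\phi^\circ(\mathbf Z_{i1}^T\hat\theta)$ over the subjects of a new fold with $\mathbf Z_{i1}^T\hat\theta\in[a_0,b_0]$. The error is $O_p(n^{-1/2}+r_n)$. The lower bound $n^{-1/2}$ follows by adding a constant to $\phi$ under Gaussian random intercepts. The final assertions follow by comparing each term of the rates with $n^{-1/2}$. ∎

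**Proof of Theorem 2.3.** By (4.1), a band covers $\phi^\circ$ whenever every $I_{mk}$ contains $\Psi_{mk}(g_K)$. For the first band, choose $M$ so that (A.14) is at most $\alpha$.

For the second band, the group means of $\mathbf a_i^T\boldsymbol\varepsilon_i$ are conditionally symmetric about zero. By (3.5) and $m_n=O(\log n)$, a group mean of the $\zeta_i$ exceeds $\hat d(\Psi_{mk})/\sqrt n$ in absolute value with probability $o(1)$, uniformly. For large $n$, each group mean of the scores thus exceeds $\Psi_{mk}(g_K)+\hat d(\Psi_{mk})/\sqrt n$ with probability at most $0.6$. By Hoeffding's inequality, at least three quarters of them do so with probability at most $e^{-Gm/25}$. The lower side is the same. A union bound proves coverage.

Outside the event counted in (A.14), the order statistics used in the second band satisfy the same bound as the median. Hence (A.15), up to a constant, bounds the width of both bands.

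Finally, suppose that a band has the stated coverage and width $o_p(r_n)$, uniformly. Its midpoint would contradict Theorem 2.1, applied with any number between $\alpha$ and $1/2$. ∎

**Proof of Theorem 2.4.** Let $f$ be the index density, $k_{h'}$ the rescaled kernel, and $N_T=\sum_iN_i$. Each subject's contribution to the local design matrix, divided by $N$, is bounded by $C/h'$ and has variance at most $C/h'$. Bernstein's inequality on a polynomially fine grid shows that the local linear weights are

$$w_{ij}(u)=N_T^{-1}k_{h'}(U_{ij}-u)\{f(u)^{-1}+o_p(1)\},$$

uniformly in $i,j$ and $u\in[a_0,b_0]$. Consequently,

$$\bar w_{ij}:=\int g(u)f(u)w_{ij}(u)du=N_T^{-1}\{g(U_{ij})+o_p(1)\}.$$

Since $\int gf=0$, the variable $\int gf(\check\phi^\circ-\phi^\circ)$ equals $\int gf(\check\phi-\phi)$. Given the design, it is normal with variance $\sigma^2\sum_i(\sum_j\bar w_{ij})^2$. The persistence condition gives $\mathrm E\{N_i^{-1}\sum_jg(U_{ij})\}^2\ge c$. By the law of large numbers, the conditional variance is at least $c/n$ with probability tending to one. The probability in the theorem is therefore at most $Cx+o(1)$. ∎
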